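\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb{E}\,}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Maximum entropy limits of nonnegative moving average fits of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}
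\maketitle

\begin{abstract}
We study the minimum I-divergence fit of a nonnegative moving average to noisy steady state data, when the order grows with the sample size $n$ and the input excites some frequencies weakly or not at all. The true impulse response samples a positive continuous function. The criterion contains no penalty. Nevertheless, for two classes of inputs and under polynomial growth conditions, the fit asymptotically maximizes an entropy among all nonnegative responses that agree with the true one at the excited frequencies. The input determines which entropy. For a finite sum of sinusoids perturbed by faint Gaussian white noise it is Shannon's. For many experiments with periodic inputs whose high harmonics have random phases and amplitudes of order $k^{-\beta}$, $\beta>1/2$, it is R\'enyi's entropy of order $2/(2\beta+1)$. In the latter case the power that a harmonic needs in order to count as excited has the threshold $n^{-2\beta/(2\beta+1)}$, far above the level $1/n$ at which it can be estimated. The same limits hold for nonnegative least squares with additive noise.

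\medskip\noindent
\textsl{AMS subject classification:} 62B10, 62G20, 94A17, 93B30, 93E12
\end{abstract}

\section{Introduction}

In this paper we find the limit of the best nonnegative moving average approximation of noisy input/output data, in situations where the order is large and the input is too poor to pin down the system. The approximation problem, with Csisz\'ar's I-divergence as criterion, is due to Finesso and Spreij \cite{fs2015,fs2019}. For a fixed order and independent inputs they proved consistency and asymptotic normality. They also observed that minimizers of high order tend to lie on the boundary of the positive orthant. We let the order $q$ grow, with the lags filling the memory interval $[0,1]$, and show that this contact with the boundary has a systematic effect.

Suppose that the true impulse response samples a positive continuous function $f^*$, that the initial transient is discarded, and that the input excites a set $\Omega$ of frequencies. Many nonnegative responses have the same Fourier transform as $f^*$ on $\Omega$. Classical results for nonidentifiable models, such as \cite{redner}, suggest that the estimator approaches this set, and do not distinguish between its points. In practice one selects a point by adding a penalty, often an entropy. We prove that the unpenalized estimator makes such a selection by itself. Let $n$ be the number of observations.
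\begin{itemize}
\item Let the input be a positive finite sum of sinusoids plus Gaussian white noise of amplitude $b$, where $b\ll1\ll b\sqrt n\ll q$ with polynomial margins. Then the estimator converges to the response that maximizes $-\int f\log f$ (Theorem~\ref{thm:white}). One experiment suffices.
\item Let the inputs have period $q+1$, and let their high harmonics have random phases and amplitudes $|2\pi k|^{-\beta}$, $\beta>1/2$. Suppose that this power law starts well below, and $q$ lies well above, $n^{1/(2\beta+1)}$, and that the number of experiments is at least a power of $n$. Then the estimator approaches the set of maximizers of
\[
\int_0^1 f(t)^{\alpha}\,dt,\qquad \alpha=\frac{2}{2\beta+1}
\]
(Theorem~\ref{thm:col}). The maximizer is unique if $\Omega$ or its complement is finite. Every R\'enyi order $\alpha\in(0,1)$ occurs.
\end{itemize}
The second theorem also gives the order of the excitation needed for consistency and the leading term of the overfit. In particular, the estimator can be inconsistent in an identifiable model in which each Fourier coefficient has a consistent linear estimator.

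The mechanism is the same in both cases. The fit uses its many coefficients to follow the noise, and positivity limits how far it can do so, depending on the mass available near each lag. The resulting decrease of the criterion is a concave local functional of that mass. In the directions that the input does not excite, this functional decides.

Maximum entropy is usually justified by axioms or by a prior. Csisz\'ar's axioms \cite{cs1991}, which motivate the criterion in \cite{fs2019}, lead to Shannon's entropy, and a scale invariant variant of them leads to a family of power entropies. Gamboa and Gassiat \cite{gg} derive entropies from large deviations of priors. The relation between maximum entropy and positivity is discussed in \cite{nn} and, for nearly black objects, in \cite{djhs}. For sparse targets, positivity alone is known to act like an $\ell^1$ penalty \cite{meinshausen,sh}. Certain algorithms select an entropy maximizer among exact solutions \cite{byrne}. Our results involve no prior and no sparsity, and they hold for every minimizer, however computed. To our knowledge they are the first in which an entropy maximizer is identified as the limit of an unpenalized nonnegative fit.

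Several ideas in the proofs come from elsewhere. Maximizing over many independent perturbations produces Shannon's entropy in random utility theory, see \cite{gs}. The passage from constant to general densities follows the pattern of Zador's theorem in quantization \cite{gl}, and subadditivity is used as in stochastic homogenization \cite{dm}. Concentration of the optimal value is central to the analysis of convex least squares in \cite{chatterjee}. The exponent $2/3$ of the case $\beta=1$ is familiar from the number of jumps of isotonic estimators \cite{groeneboom}.

The paper is organized as follows. Section~\ref{sec:problem} contains the model, an expansion of the criterion and the facts on entropy that we need. In Section~\ref{sec:gauss} we derive the power entropy in a Gaussian problem on the circle. The main theorems are stated and proved in Section~\ref{sec:stats}, and Section~\ref{sec:ex} gives examples.

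\section{Problem statement and preliminary results}\label{sec:problem}

Put $p=q+1$. In each experiment $j=1,\dots,m$ we observe inputs $U_{ij}$, $0\le i<q+N$, and outputs $Y_{ij}$, $q\le i<q+N$. In contrast with \cite{fs2019}, the first $q$ outputs are not used. Sums over $i,j$ run over the $n=Nm$ observed outputs. For $h\in\rr^p$ write
\[
x_{ij}(h)=\sum_{l=0}^q h_lU_{i-l,j}.
\]
The estimator $\hat h$ is any measurable minimizer over $\rr^p_+$ of
\[
F(h)=\ii(Y\|x(h))=\sum_{ij}\Big(Y_{ij}\log\frac{Y_{ij}}{x_{ij}(h)}-Y_{ij}+x_{ij}(h)\Big).
\]
We identify $h$ with the measure that has mass $h_l$ at $l/p$. The Fourier transform of a signed measure or function is $\tilde h(\omega)=\int \exp(-2\pi\im\omega t)\,h(dt)$. Limits are taken as $n\to\infty$, and $p,N,m$ and the inputs depend on $n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $\ip k=1+|k|$.

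\begin{assumption}\label{ass}
We have $Y_{ij}=\delta_{ij}x_{ij}(h^*)$, where $h^*_l=f^*(l/p)/p$ and $f^*$ is continuous and strictly positive on $[0,1]$. The $\delta_{ij}\ge0$ are i.i.d.\ and independent of the inputs. Their law is fixed, with mean one, variance $\sigma^2>0$ and finite moments of all orders. The inputs are $U=\bar U+V$, where $\bar U$ is deterministic, $c\le\bar U_{ij}\le C$, and $\max|V_{ij}|\to0$ in probability.
\end{assumption}

The event that some input is not positive has vanishing probability, and we ignore it. Define $\bar x(h)$ as $x(h)$ with $\bar U$ in place of $U$, and put
\[
\bar y=\bar x(h^*),\qquad \kappa=\frac1n\sum_{ij}\frac1{\bar y_{ij}},\qquad \varepsilon=\frac{\sigma}{\kappa\sqrt n}.
\]
Note that $c\le\kappa\le C$. The estimator maximizes the gain $G(h)=(F(h^*)-F(h))/(n\kappa)$, so $G(\hat h)\ge0$. Let
\[
Z(e)=\frac1{n\kappa}\sum_{ij}(\delta_{ij}-1)x_{ij}(e),\qquad
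Q(e)=\frac1{n\kappa}\sum_{ij}\frac{\delta_{ij}}{\bar y_{ij}}x_{ij}(e)^2,
\]
let $\ch_M$ be the set of $h\in\rr_+^p$ of mass at most $M$, and put $\hat e=\hat h-h^*$.

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{ass}, for every sufficiently large fixed $M$ the following holds with probability tending to one. We have $\hat h\in\ch_M$. For all $h=h^*+e\in\ch_M$,
\[
G(h)=Z(e)-\tfrac12Q'(e),\qquad Q'(e)\ge cQ(e).
\]
If moreover $\max|\bar x_{ij}(e)|\le c$, then
\[
|Q'(e)-Q(e)|\le C\big(\max|\bar x_{ij}(e)|+\max|V_{ij}|\big)Q(e).
\]
\end{lemma}

\begin{proof}
Optimality along the ray through $\hat h$ gives $\sum x_{ij}(\hat h)=\sum Y_{ij}$, which bounds the mass. With $y=x(h^*)$ and $\psi(z)=z-\log(1+z)$, the identity holds for $Q'(e)=2(n\kappa)^{-1}\sum\delta_{ij}y_{ij}\psi(x_{ij}(e)/y_{ij})$. We have $\psi(z)\ge cz^2$ on $(-1,C]$ and $\psi(z)=\frac12z^2(1+O(|z|))$ near zero. Finally, $y-\bar y$ and $x(e)-\bar x(e)$ are $O(\max|V_{ij}|)$.
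\end{proof}

For a symmetric set $\Omega$ of frequencies containing $0$, let $\cm(\Omega)$ be the set of nonnegative measures $h$ with $\tilde h=\tilde f^*$ on $\Omega$. For finite $\Omega$, let $\mathcal T(\Omega)$ be the real span of the functions $\cos2\pi\omega t$ and $\sin2\pi\omega t$, $\omega\in\Omega$. We recall a classical fact.

\begin{lemma}\label{lem:shannon}
For finite $\Omega\subset\rr$, the entropy $-\int_0^1f\log f$ has a unique maximizer among the densities in $\cm(\Omega)$. It equals $\exp(\tau^\circ)$ with $\tau^\circ\in\mathcal T(\Omega)$.
\end{lemma}

\begin{proof}
Since $\exp(\tau)-\tau f^*\ge c|\tau|-C$, the integral of the left hand side has a minimizer $\tau^\circ$ on $\mathcal T(\Omega)$. The first order conditions say that $\exp(\tau^\circ)\in\cm(\Omega)$. Its entropy exceeds that of any density $f\in\cm(\Omega)$ by $\ii(f\|\exp(\tau^\circ))$.
\end{proof}

In the rest of this section $\Omega\subset\zz$, and measures live on the circle $\TT=\rr/\zz$, with the weak topology. For $0<\alpha<1$ and a nonnegative measure $h$ whose absolutely continuous part has density $f$, put
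\[
E_\alpha(h)=\int_0^1f(t)^\alpha dt.
\]
At fixed mass, maximizing $E_\alpha$ is the same as maximizing R\'enyi's entropy of order $\alpha$. A \emph{partition} is a finite family $(\chi_i,\rho_i)$ of smooth functions $\chi_i\ge0$ on $\TT$ with sum one, and numbers $\rho_i>0$. It defines the continuous affine functional
\begin{equation}\label{eq:ell}
\ell(h)=\sum_i\Big((1-\alpha)\rho_i^\alpha\int\chi_i\,dt+\alpha\rho_i^{\alpha-1}\int\chi_i\,dh\Big).
\end{equation}

\begin{lemma}\label{lem:inf}
$E_\alpha(h)$ is the infimum of $\ell(h)$ over all partitions. In particular, $E_\alpha$ is upper semicontinuous and attains its maximum on the compact set $\cm(\Omega)$.
\end{lemma}

\begin{proof}
The inequality $z^\alpha\le(1-\alpha)\rho^\alpha+\alpha\rho^{\alpha-1}z$ gives $E_\alpha\le\ell$. Conversely, take $\chi_i(t)=\chi(Kt-i)$ for a fixed bump $\chi$ whose integer translates sum to one, and $\rho_i=K\int\chi_i\,dh+1/K$. Then $\ell(h)\le\int\sum_i\rho_i^\alpha\chi_i$. As $K\to\infty$ the integrand tends to $f^\alpha$ a.e.\ by Lebesgue's differentiation theorem. It is bounded in $L^{1/\alpha}$ by Jensen's inequality, so the integrals converge.
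\end{proof}

\begin{proposition}\label{prop:max}
Consider the maximizers of $E_\alpha$ on $\cm(\Omega)$.
\begin{enumerate}
\item[(a)] $f^*$ is a maximizer if and only if the Fourier coefficients of $(f^*)^{\alpha-1}$ vanish outside $\Omega$. It is then the only one.
\item[(b)] If $\zz\setminus\Omega$ is finite, the maximizer is unique and differs from $f^*$ by a trigonometric polynomial.
\item[(c)] If $\Omega$ is finite, the maximizer is unique and has density $\tau^{-1/(1-\alpha)}$ for a strictly positive $\tau\in\mathcal T(\Omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f\in\cm(\Omega)$ be continuous and positive on $[0,1]$, and suppose that $\tau=f^{\alpha-1}$ has spectrum in $\Omega$. Give $\tau$ at $0\in\TT$ the mean of its one-sided limits. Its Fej\'er means converge boundedly and everywhere, so $\int\tau\,dh=\int\tau f$ for all $h\in\cm(\Omega)$. The tangent inequality at $f$ gives $E_\alpha(h)\le E_\alpha(f)$, with equality only for $h=f$. This proves sufficiency in (a). For necessity, perturb $f^*$ by a small sinusoid with frequency outside $\Omega$. Part (b) follows from strict concavity.

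For (c), minimize $\int\tau f^*+\frac{1-\alpha}{\alpha}\int\tau^{-\alpha/(1-\alpha)}$ over the nonnegative $\tau\in\mathcal T(\Omega)$. This function is coercive and lower semicontinuous. At a minimizer the derivative in the direction of the constant $1$ is nonnegative, so $f=\tau^{-1/(1-\alpha)}$ is integrable. As $1/(1-\alpha)>1$, the polynomial $\tau$ has no zero. The first order conditions now give $f\in\cm(\Omega)$, and the first paragraph applies.
\end{proof}

\section{The Gaussian problem}\label{sec:gauss}

Fix $\beta>1/2$ and $\alpha=2/(2\beta+1)$. On a circle of any length, let $D$ and $B$ be the operators that multiply $\exp(\im\omega t)$ by $|\omega|^\beta$ and $|\omega|^{-\beta}$ for $\omega\ne0$, and annihilate constants. Let $\xi$ be white noise. As $\beta>1/2$, the function $B\xi$ is continuous, and $B$ maps bounded, weakly convergent sequences of measures to convergent sequences in $L^2$. For a signed measure $e$ and $\varepsilon>0$ put
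\[
J(e)=\varepsilon\ip{B\xi,e}-\tfrac12\|Be\|^2,
\]
where $\|\cdot\|$ is the $L^2$ norm. If $v$ is continuous and $\lambda=\varepsilon\xi+Dv$ belongs to $L^2$, then $\varepsilon B\xi=B\lambda-v+\text{const}$. Hence
\begin{equation}\label{eq:dual}
J(e)\le\tfrac12\|\lambda\|^2-\ip{v,e}\qquad\text{for every $e$ of total mass zero.}
\end{equation}
We use two standard facts on a function $X$ of white noise, see \cite{blm}. The Poincar\'e inequality states that $\operatorname{Var}X\le\ee\|\nabla X\|^2$. If $X$ has Lipschitz constant $\Lambda$, then $\mathbb P(X>\ee X+z)\le\exp(-z^2/2\Lambda^2)$.

\subsection{Constant densities}

For $\rho>0$, let $e$ maximize $J$ over the signed measures on $\TT$ of mass zero with $e\ge-\rho\,dt$. It exists by compactness and is unique by strict concavity. Let $v$ be the continuous function $B^2e-\varepsilon B\xi$ minus its minimum. Then $v\ge0$, and the Kuhn--Tucker conditions give $\ip{v,e+\rho}=0$. Consequently
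\begin{equation}\label{eq:cell}
\lambda:=\varepsilon\xi+Dv=Be+\varepsilon\tilde\xi(0),\qquad J(e)=\rho\,\tilde v(0)+\tfrac12\|Be\|^2.
\end{equation}
We call $(e,v,\lambda)$ the solution at density $\rho$. By uniqueness, the law of $(\xi,e,v,\lambda)$ is invariant under rotations. Fourier coefficients at different frequencies are therefore orthogonal in $L^2(\mathbb P)$, and those at nonzero frequencies have mean zero.

\begin{lemma}\label{lem:coef}
Uniformly in $\rho$ and $\varepsilon$,
\begin{equation}\label{eq:coef}
\ee|\tilde e(k)|^2\le C\varepsilon^2\ip k^{2\beta},\qquad \ee|\tilde v(k)|^2\le C\varepsilon^2\ip k^{-2\beta}.
\end{equation}
For smooth $\chi$ on $\TT$ the first bound also holds for $\chi e$, and the commutators satisfy
\begin{equation}\label{eq:comm}
\ee\|[D,\chi]v\|^2+\ee\|[B,\chi]e\|^2\le C\varepsilon^2,
\end{equation}
with constants depending on $\chi$.
\end{lemma}

\begin{proof}
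Let $e'$ be the maximizer for the noise $\xi+w$, where $w\in L^2$. Adding the two optimality conditions gives $\|B(e'-e)\|^2\le\varepsilon\ip{w,B(e'-e)}$. Hence $B(e'-e)$ and $B(e'-e)-\varepsilon w$ both have norm at most $\varepsilon\|w\|$. By \eqref{eq:cell} and the Poincar\'e inequality, the coefficients of $Be$ and $Dv$ at $k\ne0$ have second moment at most $\varepsilon^2$. For $k=0$ we use $\tilde e(0)=0$ and $0\le\tilde v(0)\le J(e)/\rho\le2\varepsilon\|B\xi\|_\infty$. This proves \eqref{eq:coef}.

Since $\tilde\chi$ decays rapidly, $[D,\chi]$ and $[B,\chi]$ map the $k$th harmonic to functions of norm $O(\ip k^{\beta-1})$ and $O(\ip k^{-\beta-1})$. By orthogonality, the left hand side of \eqref{eq:comm} is at most $C\varepsilon^2\sum\ip k^{-2}$. The bound for $\chi e$ follows from orthogonality in the same way.
\end{proof}

\begin{proposition}\label{prop:cell}
There is a constant $c_\beta\in(0,\infty)$ such that, for fixed $\rho$ and $\varepsilon\to0$, with $s=\varepsilon^{2-\alpha}$,
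\[
\frac{\ee J(e)}s\to c_\beta\rho^\alpha,\qquad
\frac{\ee\tilde v(0)}s\to c_\beta\alpha\rho^{\alpha-1},\qquad
\frac{\ee\|\lambda\|^2}{2s}\to c_\beta(1-\alpha)\rho^\alpha.
\]
\end{proposition}

\begin{proof}
Let $\varphi(\rho)$ be the expected optimal value for $\varepsilon=1$. It is nondecreasing, and for general $\varepsilon$ the expected value is $\varepsilon^2\varphi(\rho/\varepsilon)$. By a change of variables, the same problem on $\rr/K\zz$ with $\varepsilon=1$ has expected value $\varphi(\rho K^{\beta+1/2})=\varphi(\rho K^{1/\alpha})$. We bound this, for integer $K$, by joining solutions on unit circles.

Choose $\chi\ge0$ in $C_c^\infty(0,1)$ whose translates $\chi_i=\chi(\cdot-i/2)$, $i\in\zz$, sum to one. View the noise $\xi$ on $\rr/K\zz$ as periodic on $\rr$. Let $\xi^i$ be the $1$-periodic extension of its restriction to $(i/2,i/2+1)$, and let $v^i,\lambda^i$ belong to the solution at density $\rho$ for $\xi^i$. The function $v'=\sum\chi_iv^i$ is nonnegative and $K$-periodic. Since $\sum\chi_i\xi^i=\xi$,
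\begin{equation}\label{eq:glue}
\xi+Dv'=\sum_i\chi_i\lambda^i+\sum_i[D,\chi_i]v^i,
\end{equation}
where $D$ is now the multiplier $|\omega|^\beta$ on the line. There we have
\[
\big|\big([D,\chi]\exp(\im\omega\,\cdot)\big)(t)\big|\le C\ip\omega^{\beta-1}\ip t^{-1-\beta}.
\]
To see this, use a smooth cutoff near zero to split $|\omega|^\beta$ into a smooth symbol $\mu(\omega)$ and a compactly supported part. The function $(\mu(\omega+2\pi\,\cdot)-\mu(\omega))\tilde\chi$ has Schwartz seminorms $O(\ip\omega^{\beta-1})$. The other part is convolution with a kernel that is $O(\ip t^{-1-\beta})$. It acts only on a smooth low frequency cutoff of $\chi\exp(\im\omega\,\cdot)$, whose Schwartz seminorms decay rapidly in $\omega$.

By \eqref{eq:coef} and orthogonality, $([D,\chi_i]v^i)(t)$ thus has $L^2(\mathbb P)$ norm at most $C\ip{t-i/2}^{-1-\beta}$. The last sum in \eqref{eq:glue} therefore has a second moment that is bounded uniformly in $t,K,\rho$. We apply \eqref{eq:dual} with $v'$, and use Jensen's inequality and rotation invariance for the first sum. Together with \eqref{eq:cell} this gives
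\[
\frac{\varphi(\rho K^{1/\alpha})}{K}\le\rho\,\ee\tilde v(0)+\tfrac12\Big(\sqrt{\ee\|\lambda\|^2}+C\Big)^2\le\varphi(\rho)+C\sqrt{\varphi(\rho)}+C.
\]
By monotonicity, for every $\rho$,
\[
\limsup_{\rho'\to\infty}\frac{\varphi(\rho')}{(\rho')^\alpha}\le\frac{\varphi(\rho)+C\sqrt{\varphi(\rho)}+C}{\rho^\alpha}.
\]
So the upper limit is finite, and letting $\rho\to\infty$ shows that it equals the lower limit. Call it $c_\beta$.

To show $c_\beta>0$, let $\psi\ne0$, $|\psi|\le1$, be the $\nu$th derivative of a function in $C^\infty_c(0,1)$, with $\nu\ge\beta$. On $\rr/K\zz$ put $\psi_i=\psi(\cdot-i)$ and $e'=z\sum_i\operatorname{sign}\ip{B\xi,\psi_i}\,\psi_i$, which is admissible at density one for $0<z\le1$. Then $\ee\ip{B\xi,e'}\ge czK$ for large $K$, and $\|Be'\|^2\le Cz^2K$ because $|\omega|^{-2\beta}\le1+|\omega|^{-2\nu}$. A small $z$ gives $\varphi(K^{1/\alpha})\ge cK$.

This proves the first limit. By \eqref{eq:dual} and \eqref{eq:cell}, the expected value at density $\rho'$ is at most $\ee J(e)+(\rho'-\rho)\ee\tilde v(0)+\varepsilon^2/2$. Divide by $s$, let $\varepsilon\to0$, and then let $\rho'\to\rho$ from either side. This gives the second limit, and \eqref{eq:cell} gives the third.
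\end{proof}

\subsection{Variable densities}

Let $\varepsilon\to0$ and $s=\varepsilon^{2-\alpha}$. Let $r$ and $A$ tend to infinity in such a way that
\begin{equation}\label{eq:rA}
Ar\log(1/\varepsilon)=o(\varepsilon^{-\alpha}).
\end{equation}
The subscripts $\le r$ and $>r$ denote the projections on the frequencies $|k|\le r$ and $|k|>r$. Fix a partition $(\chi_i,\rho_i)$ with functional $\ell$ as in \eqref{eq:ell}. Let $(e^i,v^i,\lambda^i)$ be the solution at density $\rho_i$, with the same noise for all $i$. The first result bounds the gain when the low frequencies are left completely free.

\begin{proposition}\label{prop:upper}
Fix $M$. Let $g$ be a deterministic nonnegative measure of mass at most $M$, which may depend on $\varepsilon$. Let $\mathcal S$ be the set of nonnegative measures $\mu$ of mass at most $M$ with $\|B(\mu-g)_{>r}\|^2\le As$. Then
\[
\sup_{\mu\in\mathcal S}\Big(J\big((\mu-g)_{>r}\big)-c_\beta s\,\ell(\mu)\Big)\le o_P(s).
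\]
\end{proposition}

\begin{proof}
Put $v=\sum\chi_iv^i\ge0$ and $\lambda=\varepsilon\xi+Dv=\sum\chi_i\lambda^i+\sum[D,\chi_i]v^i$. By \eqref{eq:comm}, Jensen's inequality, rotation invariance and Proposition~\ref{prop:cell},
\begin{equation}\label{eq:cert}
\tfrac12\ee\|\lambda\|^2+\ip{\ee v,\mu}\le c_\beta s\,\ell(\mu)+o(s)
\end{equation}
uniformly on $\mathcal S$. Since the $\chi_i$ are smooth and $r\to\infty$, we also have $\|(\ee v)_{>r}\|_\infty=o(s)$. As $\ip{v,\mu}\ge0$, inequality \eqref{eq:dual} gives
\begin{equation}\label{eq:cert2}
J\big((\mu-g)_{>r}\big)\le\tfrac12\|\lambda\|^2+\ip{v,\mu_{\le r}+g_{>r}}.
\end{equation}

Divide $\mathcal S$ into $\exp(O(r\log(1/\varepsilon)))$ deterministic classes, within each of which the coefficients $\tilde\mu(k)$, $|k|\le r$, vary by at most $\varepsilon$. Fix a class and a member $\mu^\circ$. Replacing $\mu$ by $\mu^\circ$ changes the right hand side of \eqref{eq:cert2} by at most $(2r+1)\varepsilon\tilde v(0)$, whose mean is $o(s)$. It changes $\ell(\mu)$ by $o(1)$. After this replacement we can take expectations. By \eqref{eq:cert}, the supremum in the statement, restricted to one class, has mean at most $o(s)$, uniformly over the classes.

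Each restricted supremum is a function of $\xi$ with Lipschitz constant $\varepsilon\sqrt{As}$. By concentration and a union bound, with probability tending to one none of them exceeds its mean by more than $C\varepsilon\sqrt{Asr\log(1/\varepsilon)}$. This is $o(s)$ by \eqref{eq:rA}.
\end{proof}

The second result attains the gain at almost no cost in the low frequencies.

\begin{proposition}\label{prop:lower}
Put $f_0=\sum\rho_i\chi_i$. There are a random signed measure $e^\circ\ge-f_0\,dt$, of total variation at most $C$, and a random variable $X=O_P(\varepsilon)$ such that
\begin{gather*}
J(e^\circ)\ge X\ge s\Big(c_\beta\sum_i\rho_i^\alpha\int\chi_i-o_P(1)\Big),\\
\tfrac12\|Be^\circ\|^2+A\sum_{|k|\le r}\ip k^{-2\beta}|\tilde e^\circ(k)|^2\le X.
\end{gather*}
\end{proposition}

\begin{proof}
Let $X$ be the maximum, and $e^\circ$ the maximizer, of
\[
J(e)-A\sum_{|k|\le r}\ip k^{-2\beta}|\tilde e(k)|^2
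\]
over the $e\ge-f_0\,dt$ of total variation at most $2\sum\rho_i$. Clearly $X\le C\varepsilon\|B\xi\|_\infty$. The admissible set contains the segment from $0$ to $e^\circ$. At $e^\circ$ the linear part of the objective is therefore at least twice the quadratic part, which gives the last inequality of the statement.

The measure $e'=\sum\chi_ie^i$ is admissible. By Lemma~\ref{lem:coef} its expected penalty is $O(Ar\varepsilon^2)=o(s)$. By rotation invariance, Jensen's inequality and \eqref{eq:comm},
\begin{align*}
\ee\ip{B\xi,e'}&=\sum_i\ee\ip{B\xi,e^i}\int\chi_i,\\
\big(\ee\|Be'\|^2\big)^{1/2}&\le\Big(\sum_i\ee\|Be^i\|^2\int\chi_i\Big)^{1/2}+C\varepsilon.
\end{align*}
Proposition~\ref{prop:cell} now yields $\ee X\ge s(c_\beta\sum\rho_i^\alpha\int\chi_i-o(1))$. The Poincar\'e inequality gives $\operatorname{Var}X\le\varepsilon^2\ee\|Be^\circ\|^2\le2\varepsilon^2\ee X$. As $\varepsilon^2=o(s)$, it follows that $X/\ee X\to1$ in probability.
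\end{proof}

\section{Statistics}\label{sec:stats}

We return to the estimator $\hat h$, with $\varepsilon=\sigma/(\kappa\sqrt n)$ as in Section~\ref{sec:problem}. The first class of inputs can be treated without Section~\ref{sec:gauss}, because there the local problem separates over the lags.

\subsection{Asymptotics for sinusoids in white noise}

\begin{cond}\label{cond:white}
We have $\bar U_{ij}=u(i/p)$, where $u$ is a fixed finite sum of sinusoids with $\inf u>0$. Its set of frequencies with nonzero amplitude is $\Omega\subset\rr$. We have $V_{ij}=bW_{ij}$ with i.i.d.\ standard normal $W_{ij}$. For some $\gamma>0$,
\[
N\ge p,\qquad b\le n^{-\gamma},\qquad n^\gamma\le b\sqrt n\le pn^{-\gamma}.
\]
\end{cond}

\begin{theorem}\label{thm:white}
Let Assumption~\ref{ass} and Condition~\ref{cond:white} hold, and let $f^\circ$ be the density of maximal Shannon entropy in $\cm(\Omega)$. Then, in probability,
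\[
\sup_{0\le t\le1}\Big|\sum_{l\le pt}\hat h_l-\int_0^tf^\circ\Big|\to0.
\]
\end{theorem}

\begin{proof}
Put $d=\varepsilon/b$, so that $d\le Cn^{-\gamma}$ and $pd\ge cn^\gamma$. With $g$ standard normal, define $z$ by $pd\,\ee(g-z)_+=1$. Then $z\asymp\sqrt{\log n}$. In this proof $s=b^2d/z\asymp b/\sqrt{n\log n}$. Each of $1/n$, $b^2/p$ and $b^2n^{-1/2}\log n$ is $o(s)$. Define
\[
g_l=\frac{\sum_{ij}(\delta_{ij}-1)W_{i-l,j}}{\big(\sum_{ij}(\delta_{ij}-1)^2\big)^{1/2}},\qquad
\Psi(h)=\frac zd\sum_l\Big(d(g_l-z)h_l-\tfrac12h_l^2\Big).
\]
Given $\delta$, the $g_l$ are jointly Gaussian with mean zero and variance one. Hence $\max|g_l|=O_P(\sqrt{\log n})$.

\emph{Step 1: reduction to $\Psi$.} Write $|e|_\Omega^2=\sum_{\omega\in\Omega}|\tilde e(\omega)|^2$, and let $\bar Q$ be $Q$ with $\bar x(e)$ in place of $x(e)$. The signal $\bar x(e)$ depends on $e$ only through the $\tilde e(\omega)$, $\omega\in\Omega$, and $\max|\bar x_{ij}(e)|\le C|e|_\Omega$. Distinct exponentials are linearly independent on a unit interval, and $N\ge p$. So the law of large numbers gives $\bar Q(e)\ge c|e|_\Omega^2$ for all $e$, with probability tending to one. Uniformly in $h=h^*+e\in\ch_M$ we have
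\begin{equation}\label{eq:ZQ}
\begin{aligned}
Z(e)&=b^2d\sum_le_lg_l+O_P(n^{-1/2})|e|_\Omega+o_P(s),\\
Q(e)&=\bar Q(e)+b^2\sum_lh_l^2+O_P(n^{-1/2})|e|_\Omega+o_P(s).
\end{aligned}
\end{equation}
The first line uses $n^{-1}\sum(\delta_{ij}-1)^2=\sigma^2+O_P(n^{-1/2})$. For the second, condition on $\delta$. The coefficients of the cross term between $\bar U$ and $V$ are Gaussian, and their maximum is $O_P(b\sqrt{\log n/n})$. The Gaussian quadratic forms $(n\kappa)^{-1}\sum\delta_{ij}W_{i-l,j}W_{i-l',j}/\bar y_{ij}$ have variance $O_P(1/n)$ and exponential tails. They thus equal $1_{\{l=l'\}}+O_P(n^{-1/2}\log n)$ uniformly in $l,l'$. Finally, $\sum|e_l|\le C$ and $\sum e_l^2=\sum h_l^2+O(1/p)$.

Put $G_0=-b^2d\sum h_l^*(g_l-z)$. Since $b^2dz=o(n^{-1/2})$ and $|\sum e_l|\le|e|_\Omega$, \eqref{eq:ZQ} gives
\begin{equation}\label{eq:Psi}
Z(e)-\tfrac12Q(e)=G_0+s\Psi(h)-\tfrac12\bar Q(e)+O_P(n^{-1/2})|e|_\Omega+o_P(s).
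\end{equation}
By Lemma~\ref{lem:exp}, $cQ(\hat e)\le Z(\hat e)$, so \eqref{eq:ZQ} shows that $Q(\hat e)+|\hat e|_\Omega^2=O_P(s\log n)$. The relative error in Lemma~\ref{lem:exp} is then polynomially small, and $Q'(\hat e)=Q(\hat e)+o_P(s)$. The two terms of \eqref{eq:Psi} that involve $\bar Q(e)$ and $|e|_\Omega$ add up to at most $O_P(1/n)$. Hence
\begin{equation}\label{eq:whiteup}
G(\hat h)\le G_0+s\Psi(\hat h)+o_P(s),\qquad|\hat e|_\Omega=o_P(1).
\end{equation}

\emph{Step 2: a law of large numbers.} For continuous $\tau$ on $[0,1]$ put
\[
h^\tau_l=d\big(g_l-z+\tau(l/p)/z\big)_+.
\]
We claim that for every continuous $\phi$, in probability,
\begin{equation}\label{eq:lln}
\int\phi\,dh^\tau\to\int\phi\exp(\tau),\qquad\frac z{2d}\sum_l(h_l^\tau)^2\to\int\exp(\tau).
\end{equation}
As $w\to\infty$, $\ee(g-w)_+$ and $\ee(g-w)_+^2$ are asymptotic to $w^{-2}$ and $2w^{-3}$ times the normal density at $w$. The ratio of the densities at $z-\tau/z$ and at $z$ tends to $\exp(\tau)$. So the means in \eqref{eq:lln} converge as claimed. By the Poincar\'e inequality, both variances given $\delta$ are at most $Cdz\|\Sigma\|$, where $\Sigma$ is the conditional covariance matrix of $(g_l)$. This is a Toeplitz matrix with symbol
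\[
\sum_j\Big|\sum_i(\delta_{ij}-1)\exp(\im i\theta)\Big|^2\Big/\sum_{ij}(\delta_{ij}-1)^2.
\]
At each $\theta$ the numerator divided by $n$ has bounded moments of all orders. It is a trigonometric polynomial of degree less than $N$, so its supremum is at most twice its maximum over $CN$ equidistant points. Therefore $\|\Sigma\|=O_P(n^{\gamma/2})$, and \eqref{eq:lln} follows. Maximizing over each coordinate separately, we also obtain, uniformly in $h\ge0$,
\begin{equation}\label{eq:gibbs}
\Psi(h)+\int\tau\,dh\le\frac z{2d}\sum_l(h^\tau_l)^2=\int\exp(\tau)+o_P(1).
\end{equation}

\emph{Step 3: comparison.} Write $f^\circ=\exp(\tau^\circ)$ as in Lemma~\ref{lem:shannon}. By \eqref{eq:lln}, the Gram matrix of $\mathcal T(\Omega)$ with respect to $h^{\tau^\circ}$ has an invertible limit, and $|h^{\tau^\circ}-h^*|_\Omega\to0$. With probability tending to one there is thus $S\in\mathcal T(\Omega)$, with $\|S\|_\infty=o_P(1)$, such that $h_l^\circ=h_l^{\tau^\circ}(1+S(l/p))$ satisfies $|h^\circ-h^*|_\Omega=0$. For this nonnegative vector,
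\[
\Psi(h^\circ)+\int\tau^\circ dh^\circ=\frac z{2d}\sum_l(h_l^{\tau^\circ})^2\big(1-S(l/p)^2\big)\to\int f^\circ.
\]
By \eqref{eq:ZQ} we have $Q(h^\circ-h^*)=O_P(s)$. Lemma~\ref{lem:exp} and \eqref{eq:Psi} then give $G(h^\circ)=G_0+s\Psi(h^\circ)+o_P(s)$. As $G(\hat h)\ge G(h^\circ)$, it follows from \eqref{eq:whiteup} that
\[
\Psi(\hat h)+\int\tau^\circ d\hat h\ge\int f^\circ-o_P(1).
\]
Subtract this from \eqref{eq:gibbs} with $h=\hat h$ and $\tau=\tau^\circ+\eta\phi$, $\eta\in\rr$. The result is
\[
\eta\int\phi\,d\hat h\le\int f^\circ\big(\exp(\eta\phi)-1\big)+o_P(1).
\]
Letting $\eta\to0$ from both sides gives $\int\phi\,d\hat h\to\int\phi f^\circ$. The limit has no atoms, so the distribution functions converge uniformly.
\end{proof}

\subsection{Asymptotics for inputs with a power law spectrum}

In this subsection $\beta>1/2$, $\alpha=2/(2\beta+1)$, $L=n^{1/(2\beta+1)}$ and $s=\varepsilon^{2-\alpha}$. Note that $s\asymp\varepsilon^2L\asymp\varepsilon L^{1/2-\beta}\asymp L^{-2\beta}$.

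\begin{cond}\label{cond:col}
$N$ is a multiple of $p$, and
\[
U_{ij}=\sum_{|k|<p/2}a_k\exp\big(\im(2\pi ki/p+\theta_{jk})\big),\qquad a_{-k}=a_k\ge0,\quad\theta_{j,-k}=-\theta_{jk}.
\]
There are $\gamma>0$ and integers $r=r_n$ with the following properties.
\begin{enumerate}
\item[(i)] $n^\gamma\le r\le Ln^{-\gamma}$, $p\ge Ln^\gamma$ and $m\ge n^\gamma$.
\item[(ii)] The terms with $|k|\le r$ form the deterministic part $\bar U$, and $a_k\le C\ip k^{-\beta}$.
\item[(iii)] For $r<k<p/2$ the phases $\theta_{jk}$ are independent and uniform on $[0,2\pi)$, and $a_k=(2\pi k)^{-\beta}(1+O(n^{-\gamma}))$ uniformly in $k$.
\item[(iv)] There is a set $\Omega\subset\zz$ such that $a_k^2L^{2\beta}\to\infty$ for each $k\in\Omega$, and $a_k^2L^{2\beta}\to0$ for each $k\notin\Omega$.
\end{enumerate}
\end{cond}

Since $\bar U\ge c$, we have $0\in\Omega$. The requirement $\max|V_{ij}|\to0$ holds automatically, by Hoeffding's inequality and $\sum_{|k|>r}a_k^2=O(r^{1-2\beta})$.

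\begin{theorem}\label{thm:col}
Let Assumption~\ref{ass} and Condition~\ref{cond:col} hold, and let $E^*$ be the maximum of $E_\alpha$ on $\cm(\Omega)$. Every weak neighbourhood of the set of maximizers contains $\hat h$ with probability tending to one. Moreover, in probability,
\[
\frac{F(h^*)-F(\hat h)}{\sigma^{2-\alpha}\,\kappa^{\alpha-1}\,n^{1/(2\beta+1)}}\to c_\beta E^*.
\]
In particular, $\hat h$ converges weakly to $f^*$, in probability, if and only if the Fourier coefficients of $(f^*)^{\alpha-1}$ vanish outside $\Omega$.
\end{theorem}

Two lemmas connect the criterion with the Gaussian problem. For a signed measure $e$ on $\TT$ put
\[
\|e\|_\lo^2=\sum_{|k|\le r}a_k^2|\tilde e(k)|^2,\qquad\|e\|_\hi^2=\sum_{r<|k|<p/2}a_k^2|\tilde e(k)|^2,
\]
and $\|e\|_a^2=\|e\|_\lo^2+\|e\|_\hi^2$. For $e\in\rr^p$, Parseval's identity gives $N^{-1}\sum_ix_{ij}(e)^2=\|e\|_a^2$ for every $j$.

\begin{lemma}\label{lem:Q}
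Uniformly in $e\in\rr^p$ we have $Q(e)=(1+o_P(1))\big(\|e\|_\hi^2+Q_\lo(e)\big)$, where $c\|e\|_\lo^2\le Q_\lo(e)\le C\|e\|_\lo^2$.
\end{lemma}

\begin{proof}
Averaging over the noise and the random phases gives $\ee Q(e)=\|e\|_\hi^2+Q_\lo(e)$, with $Q_\lo(e)=(n\kappa)^{-1}\sum\bar x_{ij}(e)^2/\bar y_{ij}$. View $Q$ as a form in the variables $a_k\tilde e(k)$. It is a sum of $m$ independent forms $Q_j$ in dimension at most $p$, with $\|Q_j\|\le Cm^{-1}\max_i\delta_{ij}$. For independent symmetric matrices, symmetrization and the matrix Khintchine inequality \cite{tropp} give
\[
\ee\Big\|\sum_j(Q_j-\ee Q_j)\Big\|\le C\Big(\log(2p)\sum_j\ee\|Q_j\|^2\Big)^{1/2}.
\]
This tends to zero, because $\ee\max_i\delta_{ij}^2=O(n^{\gamma/2})$ and $m\ge n^\gamma$. As $\ee Q(e)\ge c\|e\|_a^2$, the claim follows.
\end{proof}

Let $\Phi\ge0$ be the Fej\'er kernel with coefficients $(1-|k|/\lfloor p/2\rfloor)_+$, and let $R=Ln^{\gamma/4}$. For a white noise $\xi$ on $\TT$ put
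\[
Z_0(e)=\varepsilon\sum_{r<|k|\le R}|2\pi k|^{-\beta}\,\tilde e(k)\,\overline{\tilde\xi(k)}.
\]

\begin{lemma}\label{lem:Z}
On an extension of the probability space there is a white noise $\xi$ for which the following bounds hold, uniformly over $e$ of total variation at most a fixed constant. For $e\in\rr^p$,
\[
|Z(e)|\le O_P(\varepsilon\sqrt R)\|e\|_a+o_P(s),\qquad|Z(e)-Z_0(e)|\le o_P(1)(s+\|e\|_a^2).
\]
For signed measures $e$ on $\TT$,
\[
\varepsilon\ip{B\xi,e_{>r}}-Z_0(e)=o_P(s),\qquad|Z_0(\Phi*e)-Z_0(e)|\le o_P(1)(s+\|e\|_\hi^2).
\]
\end{lemma}

\begin{proof}
We argue conditionally on the phases. We have $Z(e)=\varepsilon\sum_{|k|<p/2}a_k\tilde e(k)\bar\zeta_k$, where
\[
\zeta_k=\frac1{\sqrt n}\sum_{ij}\frac{\delta_{ij}-1}\sigma\exp\big(-\im(2\pi ki/p+\theta_{jk})\big),\qquad\ee|\zeta_k|^2=1.
\]
The part of $Z(e)$ with $|k|>R$ has the form $\sum_le_lz_l$, where each $z_l$ is a linear combination of the $\delta_{ij}-1$ with variance $O(\varepsilon^2R^{1-2\beta})$. By the Marcinkiewicz--Zygmund inequality and a union bound, $\max|z_l|=O_P(\varepsilon R^{1/2-\beta}n^\eta)$ for every $\eta>0$. For small $\eta$ this is $o_P(s)$. The Cauchy--Schwarz inequality on $|k|\le R$ gives the first bound. The same maximal bound, summed over dyadic blocks of frequencies, gives $\varepsilon\|(B\xi)_{>R}\|_\infty=o_P(s)$ for any white noise, and hence the third bound.

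To construct $\xi$, divide each experiment into blocks of consecutive times, with lengths between $\nu=\lceil n^{\gamma/2}\rceil$ and $2\nu$. By \cite{rio}, a sum of $\nu$ i.i.d.\ standardized variables with finite fourth moment can be coupled to an $N(0,\nu)$ variable with mean square difference bounded in $\nu$. We can therefore construct, independently over the blocks, i.i.d.\ standard normal $g_{ij}$ such that each block sum of $(\delta_{ij}-1)/\sigma-g_{ij}$ has second moment at most $C$. For $|k|<p/2$ define $\tilde\xi(k)$ as $\zeta_k$, with $g_{ij}$ in place of $(\delta_{ij}-1)/\sigma$. By orthogonality these have the law of the Fourier coefficients of white noise. We complete them with independent ones.

For $|k|\le R$ the exponential in $\zeta_k$ varies by $O(\nu R/p)$ on a block. Hence
\[
\ee|\zeta_k-\tilde\xi(k)|^2\le C\big(\nu^{-1}+(\nu R/p)^2\big)\le Cn^{-\gamma/2}.
\]
By the Cauchy--Schwarz inequality and Condition~\ref{cond:col}(iii),
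\[
|Z(e)-Z_0(e)|\le O_P\big(\varepsilon(r+Rn^{-\gamma/2})^{1/2}\big)\|e\|_a+o_P(s).
\]
Likewise $|Z_0(\Phi*e)-Z_0(e)|\le O_P(\varepsilon R^{3/2}/p)\|e\|_\hi$. Both coefficients are $o_P(\sqrt s)$, which proves the remaining two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
Take $A=n^{\gamma/2}$, so that \eqref{eq:rA} holds.

\emph{Step 1: upper bound.} From $cQ(\hat e)\le Z(\hat e)$ and the last two lemmas we get $\|\hat e\|_a^2=O_P(sn^{\gamma/4})$. Hence $\max\bar x_{ij}(\hat e)^2\le(2r+1)\|\hat e\|_\lo^2=o_P(1)$, and Lemma~\ref{lem:exp} gives $Q'(\hat e)=(1+o_P(1))Q(\hat e)$.

Put $\mu=\Phi*\hat h$, $g=\Phi*h^*$ and $e'=(\mu-g)_{>r}$. Then $\|Be'\|^2\le(1+o(1))\|\hat e\|_\hi^2$, so $\mu$ belongs to the set $\mathcal S$ of Proposition~\ref{prop:upper} with probability tending to one. For fixed $\eta\in(0,1)$, Lemmas~\ref{lem:Q} and~\ref{lem:Z} give
\[
G(\hat h)+c\|\hat e\|_\lo^2\le\varepsilon\ip{B\xi,e'}-\tfrac12(1-\eta)\|Be'\|^2+o_P(s),
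\]
with $c$ independent of $\eta$. By Proposition~\ref{prop:upper} at noise level $\varepsilon/(1-\eta)$, the right hand side is at most $(1-\eta)^{\alpha-1}c_\beta s\,\ell(\mu)+o_P(s)$. Also $\ell(\mu)=\ell(\hat h)+o_P(1)$. As $\eta$ is arbitrary, for every partition
\begin{equation}\label{eq:up}
G(\hat h)+c\|\hat e\|_\lo^2\le s\big(c_\beta\ell(\hat h)+o_P(1)\big).
\end{equation}
In particular $\|\hat e\|_\lo^2=O_P(s)$. By Condition~\ref{cond:col}(iv), the $k$th Fourier coefficient of $\hat h$ tends to $\tilde f^*(k)$ in probability for every $k\in\Omega$.

\emph{Step 2: approximation of a maximizer.} Let $h\in\cm(\Omega)$ be a maximizer and $0<\eta<1$. There is a translate $K$ of a Fej\'er kernel such that $K*f^*\le f^*+\frac12\eta\min f^*$ on $[0,1)$. Indeed, as a function on $\TT$, $f^*$ has at most one jump, at $0$. It suffices to translate slightly, so that the smoothed jump lies on the side where $f^*$ is larger, and then to take the degree large.

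The trigonometric polynomial $P=(1-\eta)K*(h-f^*)$ has spectrum outside $\Omega$, so $\|P\|_\lo^2=o(s)$. The function $f=f^*+P$ satisfies
\[
f\ge(1-\eta)K*h+\tfrac12\eta\min f^*.
\]
By Jensen's inequality, $\int f^\alpha\ge(1-\eta)^\alpha E^*$. As $f$ is Riemann integrable and bounded away from zero, there is a partition for which $f_0=\sum\rho_i\chi_i$ satisfies $\inf(f-f_0)>0$ and
\[
\sum_i\rho_i^\alpha\int\chi_i\ge(1-\eta)^\alpha E^*-\eta.
\]

\emph{Step 3: lower bound.} Take $e^\circ$ and $X$ from Proposition~\ref{prop:lower} for this partition, and define $e\in\rr^p$ by
\[
e_l=\frac1p\,(P+\Phi*e^\circ)(l/p).
\]
We have $\Phi*e^\circ\ge-\Phi*f_0$, and $\Phi*f_0\to f_0$ uniformly. Thus $h^*+e$ is nonnegative for large $n$. The sampled polynomial has degree less than $p/2$, so its coefficients are exactly the $\tilde e(k)$, $|k|<p/2$. In particular $h^*+e$ has bounded mass. Once $r$ exceeds the degree of $P$,
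\[
\|e\|_\lo^2\le o(s)+CX/A,\qquad\|e\|_\hi^2\le(1+o(1))\|Be^\circ\|^2,\qquad Z_0(e)=Z_0(\Phi*e^\circ).
\]
Since $X=O_P(\varepsilon)$ and $r\varepsilon\to0$, we have $\max|\bar x_{ij}(e)|=o_P(1)$. Moreover $|\varepsilon\ip{B\xi,e^\circ_{\le r}}|\le O_P(\varepsilon\sqrt r)\|Be^\circ\|\le o_P(1)(s+X)$. Lemmas~\ref{lem:exp}, \ref{lem:Q} and~\ref{lem:Z} therefore give
\[
G(\hat h)\ge G(h^*+e)\ge J(e^\circ)-o_P(1)(s+X)\ge(1-o_P(1))X-o_P(s).
\]
As $\eta$ is arbitrary,
\begin{equation}\label{eq:low}
G(\hat h)\ge s\big(c_\beta E^*-o_P(1)\big).
\end{equation}

\emph{Step 4: conclusion.} Let $h$ be a nonnegative measure of mass at most $M$ that is not a maximizer on $\cm(\Omega)$. Either $\tilde h(k)\ne\tilde f^*(k)$ for some $k\in\Omega$, or $\ell(h)<E^*$ for some partition, by Lemma~\ref{lem:inf}. In both cases $h$ has a neighbourhood that contains $\hat h$ with probability tending to zero. This follows from Step~1 in the first case, and from \eqref{eq:up} and \eqref{eq:low} in the second. Compactness gives the first assertion.

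For each $\eta>0$ the set of maximizers is covered by finitely many open sets $\{\ell<E^*+\eta\}$. Hence \eqref{eq:up} and \eqref{eq:low} give $G(\hat h)/s\to c_\beta E^*$. This is the second assertion, since $n\kappa s=\sigma^{2-\alpha}\kappa^{\alpha-1}L$. The last assertion follows from Proposition~\ref{prop:max}(a).
\end{proof}

\begin{remark}
Theorem~\ref{thm:col} holds for every admissible sequence of phases with $|k|\le r$. By conditioning, these phases may be random as well, if they are independent of the other variables and keep $\bar U$ within its bounds. For $\beta>1$ this covers a random phase multisine with fixed amplitudes, finitely many omitted harmonics and offset $a_0>\sum_{k\ne0}a_k$.
\end{remark}

\subsection{Least squares}

One might suspect that the entropy is inherited from the logarithm in the criterion. It is not.

\begin{proposition}
In Assumption~\ref{ass} replace the outputs by $Y_{ij}=x_{ij}(h^*)+\delta_{ij}-1$, where $\delta_{ij}$ need not be nonnegative. Let $F(h)=\frac12\sum(Y_{ij}-x_{ij}(h))^2$ and $\kappa=1$. Then Theorems~\ref{thm:white} and~\ref{thm:col} hold for the minimizers of $F$ over $\rr^p_+$. In Theorem~\ref{thm:col} one may then take any $m\ge1$ and arbitrary deterministic phases for $|k|>r$, and the condition on $\max|V_{ij}|$ can be dropped.
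\end{proposition}

\begin{proof}
The identity $G=Z-\frac12Q$ is now exact, with the weights $\delta_{ij}/\bar y_{ij}$ in $Q$ replaced by one. The mass of $\hat h$ is bounded because $\sum x_{ij}(\hat h)^2\le\sum Y_{ij}^2$. These facts replace Lemma~\ref{lem:exp}. For periodic inputs $Q(e)=\|e\|_a^2$ by Parseval's identity, which replaces Lemma~\ref{lem:Q}. In the proof of Theorem~\ref{thm:col} the conditions that we drop were used only in these two lemmas. The other steps of both proofs are unchanged.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Take one experiment with input $2+\cos(2\pi i/p)+n^{-1/10}W_i$ and $p\sim n^{3/5}$. Condition~\ref{cond:white} holds with $\Omega=\{-1,0,1\}$. For every positive continuous $f^*$, the fitted step response converges to that of a multiple of a von Mises density,
\[
f^\circ(t)=\exp(\tau_0+\tau_1\cos2\pi t+\tau_2\sin2\pi t).
\]
If the white perturbation is replaced by a power law tail, with the experiments as in Condition~\ref{cond:col} and the same $\Omega$, Proposition~\ref{prop:max}(c) shows that the limit has the form
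\[
(\tau_0+\tau_1\cos2\pi t+\tau_2\sin2\pi t)^{-(2\beta+1)/(2\beta-1)}.
\]
In both cases the perturbation tends to zero uniformly, yet its spectrum determines the limit. As $\beta\to\infty$ the exponent tends to $-1$, the exponent in Burg's maximum entropy method.
\end{example}

\begin{example}
Let $\beta=2$, let $N=m=p$ be odd, and $r=\lfloor n^{1/10}\rfloor$. Take $a_0=1$, $a_{\pm2}=n^{-9/20}$ and $a_k=(2\pi k)^{-2}$ otherwise. Every harmonic is present, so the model is identifiable for each $n$. For each fixed $k$ the linear statistic
\[
\frac1{na_k}\sum_{ij}Y_{ij}\exp\big(-\im(2\pi ki/p+\theta_{jk})\big)
\]
is unbiased for $\tilde h^*(k)$, with variance $O(1/(na_k^2))\to0$.

However, $a_2^2L^4=n^{-1/10}\to0$, so $\Omega=\zz\setminus\{-2,2\}$. Let $f^*(t)=1+\frac12\cos2\pi t$. The binomial series shows that the second Fourier coefficient of $(f^*)^{-3/5}$ is positive. By Theorem~\ref{thm:col}, Proposition~\ref{prop:max}(b) and symmetry, $\hat h$ converges to $f^*(t)+c\cos4\pi t$ for some $c>0$. The fit creates a harmonic that the system does not have, although the data suffice to rule it out.
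\end{example}

\section{Conclusions}

We studied nonnegative moving average fits of growing order, based on steady state data from a system with a positive continuous impulse response. For two classes of inputs we showed that positivity and noise together select a response of maximal entropy. White perturbations lead to Shannon's entropy, and power law spectra lead to R\'enyi's entropies of all orders in $(0,1)$. In the second case we also found the order of the excitation threshold and the leading term of the overfit. We have not treated amplitudes exactly at the threshold or criteria that retain the initial transient, and the constant $c_\beta$ is obtained only as a limit.

\end{document}
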